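# Nuisance Function Tuning and Minimax Estimation of a Doubly Robust Functional under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double sample split first-order estimator of the expected conditional covariance uses the covariate density only in its two training folds. We ask what can be achieved when the evaluation fold comes from a target population with an unknown covariate density. We determine the minimax risk over all estimators, up to constants, for regression functions of Hölder smoothness $\alpha\ge\beta$ and a target density of smoothness $\gamma\ge0$ in dimension $d$. The classical rate survives if and only if $\gamma\ge\beta(d-2\alpha-2\beta)/(2d)$. Below this threshold the risk is $n^{-(4\alpha+4\gamma+2\beta)/(2\alpha+2\gamma+d)}$, with one exception, and the first-order estimator attains it. To do so it must undersmooth both nuisance functions, and the smoother one more. The exception is $\gamma=0$, $\alpha=\beta<d/4$, where the minimax risk is $n^{-6\alpha/(2\alpha+d)}/\log n$. There every fixed tuning is suboptimal, whereas a simple average over tunings is optimal.

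**Keywords:** covariate shift, doubly robust functional, minimax lower bound, nuisance function tuning.

## 1. Introduction

Doubly robust functionals are commonly estimated by fitting two nuisance functions on training data and averaging an estimated influence function over held-out data [2]. When the nuisance functions are rough, the error depends strongly on how the fits are tuned. Newey and Robins [8] showed the benefit of undersmoothing them on separate folds. McGrath and Mukherjee [7] characterized the optimal tunings for the expected conditional covariance $\mathbb E[\mathrm{Cov}(A,Y\mid X)]$, whose nuisance functions are $p(x)=\mathbb E[A\mid X=x]$ and $b(x)=\mathbb E[Y\mid X=x]$.

Their answer has a notable asymmetry. Let $p$ and $b$ have smoothness $\alpha$ and $\beta$ with $\alpha+\beta<d/2$, and let the covariate density be known. The first-order estimator is minimax when one fit, either one, has very high resolution and the other has resolution $O(n)$. Equal resolutions give only the rate $n^{-3(\alpha+\beta)/(\alpha+\beta+d)}$.

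The known density enters this estimator only through the two fits. The estimator therefore remains well defined if the evaluation fold comes from another population, and it then estimates the functional in that population. However, the analysis of the asymmetric tuning relies on an orthogonality relation that a change of population destroys. This raises the question studied here: *if the covariate density of the evaluation fold is unknown, how should the nuisance functions be tuned, and is any tuning optimal?* Our contributions are as follows.

1. We find the minimax risk for all smoothness levels of $p$, $b$ and the target density, and hence the exact smoothness at which covariate shift begins to cost something. For $\alpha=\beta<d/4$ and a merely bounded target density, the exponent that describes the failure of equal resolutions in [7] is the minimax exponent.
2. We characterize the best tunings when the shift is costly. Both nuisance functions must be undersmoothed. If their smoothness differs, the *smoother* function must receive the higher resolution, which reverses the ordering that is optimal for prediction.
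3. We identify a case in which no fixed tuning is minimax. An average of about $\log n$ first-order estimators has smaller squared bias and smaller variance, each by a factor $\log n$, and no estimator improves on its rate.

Section 2 gives the model and estimators, Section 3 the results, and Section 4 a discussion. Appendix A collects wavelet facts, and Appendices B–E contain the proofs.

### 1.1. Notation

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for large $n$, with constants depending only on the model parameters and the wavelet basis. Unmarked integrals are Lebesgue integrals over $[0,1]^d$. We write $\|\cdot\|_{(s)}$ for the Hölder norm of order $s$ and $H(s,M)$ for its ball of radius $M$. As in [7], this is the $B^s_{\infty\infty}$ norm; see Appendix A.

## 2. Setup

### 2.1. Motivation and background

The expected conditional covariance is the numerator of a variance-weighted treatment effect [9] and underlies a widely used test of conditional independence [12]. Its value depends on the population over which the covariates are averaged. We consider training data from a study with a known design, together with a sample from the population of interest.

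We observe three independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each consisting of $n$ i.i.d. copies of $(X,A,Y)\in[0,1]^d\times[-1,1]^2$. They share the conditional law of $(A,Y)$ given $X$. The covariate is uniform in $\mathcal D_1$ and $\mathcal D_2$, and has an unknown density $q$ in $\mathcal D_3$. The target is
$$
\psi(\mathbb P)=\int \mathrm{Cov}(A,Y\mid X=x)\,q(x)\,dx .
$$
The model $\mathcal P=\mathcal P_{(\alpha,\beta,\gamma)}$ requires
$$
p\in H(\alpha,M),\qquad b\in H(\beta,M),\qquad \tfrac12\le q\le2,
$$
and also $q-1\in H(\gamma,M)$ if $\gamma>0$. For $\gamma=0$ no smoothness of $q$ is assumed. We label the responses so that $\alpha\ge\beta>0$.

In the submodel $q\equiv1$, the minimax mean squared error is of order
$$
R_n^0=n^{-1}\vee n^{-\frac{4(\alpha+\beta)}{2(\alpha+\beta)+d}}, \tag{1}
$$
by Robins et al. [9, 10]; see also [7, equation (1)].

### 2.2. Estimation strategies

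Let $\Pi_j$ be the wavelet projection at level $j$, with kernel $K_j$ and resolution $k=2^{jd}$, and put $\Pi_j^\perp=I-\Pi_j$. The nuisance estimators are
$$
\hat p_j(x)=\frac1n\sum_{t\in\mathcal D_1}A_tK_j(X_t,x),\qquad
\hat b_j(x)=\frac1n\sum_{t\in\mathcal D_2}Y_tK_j(X_t,x).
$$
For deterministic $k_1=2^{j_1d}$ and $k_2=2^{j_2d}$, the first-order estimator of [7] is
$$
\hat\psi_{k_1,k_2}=\frac1n\sum_{t\in\mathcal D_3}\{A_t-\hat p_{j_1}(X_t)\}\{Y_t-\hat b_{j_2}(X_t)\}.
$$
We write $k_{\max}=k_1\vee k_2$ and $k_{\min}=k_1\wedge k_2$.

We also consider an average over pairs of resolutions with a fixed product. For an integer $J$, let $\mathcal J=\{j\in\mathbb Z: 2^{jd}\ge n,\ 2j\le J\}$, and set
$$
\bar\psi_J=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\hat\psi_{2^{(J-j)d},\,2^{jd}} .
$$
Neither estimator involves an estimate of $q$.

## 3. Main results

The effect of the shift is visible in the identity
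$$
\mathbb E\hat\psi_{k_1,k_2}-\psi=\int q\,\Pi_{j_1}^\perp p\;\Pi_{j_2}^\perp b . \tag{2}
$$
If $q\equiv1$, components of $p$ and $b$ at different levels are orthogonal, so only the larger resolution matters. A rough $q$ couples different levels, and both resolutions then enter the bias. The resulting rate and threshold are
$$
R_n=R_n^0\vee n^{-\frac{4(\alpha+\gamma)+2\beta}{2(\alpha+\gamma)+d}},
\qquad
\gamma^*=\frac{\beta(d-2\alpha-2\beta)}{2d}.
$$
Comparing exponents shows that $R_n=R_n^0$ if $\gamma\ge\gamma^*$, and that $R_n/R_n^0$ is a positive power of $n$ otherwise. We call $\gamma=0$, $\alpha=\beta<d/4$ the *critical case*.

### 3.1. A single pair of resolutions

**Theorem 1.** *Uniformly in $k_1$ and $k_2$,*
$$
\begin{aligned}
\sup_{\mathbb P\in\mathcal P}|\mathbb E\hat\psi_{k_1,k_2}-\psi|
&\asymp k_{\max}^{-(\alpha+\beta)/d}+k_1^{-\alpha/d}k_2^{-\beta/d}k_{\max}^{-\gamma/d},\\
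\sup_{\mathbb P\in\mathcal P}\mathrm{Var}(\hat\psi_{k_1,k_2})
&\asymp\frac1n\Big(1+\frac{k_1}n\Big)\Big(1+\frac{k_2}n\Big).
\end{aligned}
$$

The proofs of this theorem and the following corollary are in Appendix B.

**Corollary 1.** *The choice $k_1\asymp n^2R_n$, $k_2\asymp n$ always has maximal risk $O(R_n)$. If $\gamma<\gamma^*$, every choice has maximal risk $\gtrsim R_n$, and the order $R_n$ is attained exactly under the following conditions.*

1. *If $\alpha>\beta$: $k_1\asymp n^2R_n$ and $k_2\asymp n$.*
2. *If $\alpha=\beta$ and $\gamma>0$: $k_{\max}\asymp n^2R_n$ and $k_{\min}\asymp n$.*
3. *In the critical case: $k_1k_2\asymp n^{3d/(2\alpha+d)}$ and $k_{\min}\gtrsim n$.*

The prediction-optimal resolutions are $n^{d/(2\alpha+d)}$ and $n^{d/(2\beta+d)}$, both $o(n)$. Thus both fits must be undersmoothed when $\gamma<\gamma^*$. Without shift, one of them may have bounded resolution [7, Corollary 1].

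### 3.2. Averaging over resolutions

In the critical case, about $\log n$ different tunings are equally good. Their stochastic errors are weakly correlated. Moreover, the functions against which $q$ is integrated in (2) are nearly orthogonal, so one bounded density cannot be unfavorable for all of them.

**Theorem 2.** *In the critical case, choose $2^J\asymp n^{3/(2\alpha+d)}$. Then*
$$
\sup_{\mathbb P\in\mathcal P}\mathbb E(\bar\psi_J-\psi)^2\lesssim \frac{n^{-6\alpha/(2\alpha+d)}}{\log n}.
$$

The proof is in Appendix C.

### 3.3. The minimax risk

Our main result shows that these rates cannot be improved.

**Theorem 3.** *For all $d\ge1$, $\alpha\ge\beta>0$, $\gamma\ge0$ and $M>0$,*
$$
\inf_{\hat\psi}\sup_{\mathbb P\in\mathcal P}\mathbb E(\hat\psi-\psi)^2\asymp
\begin{cases}
R_n/\log n&\text{in the critical case},\\
R_n&\text{otherwise},
\end{cases}
$$
*where the infimum is over all estimators based on the three samples.*

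The proof is in Appendices D and E. The difficulty is that a construction with one scale for each function fails. Suppose $p$ and $b$ oscillate with independent signs, and $q$ oscillates with the product of those signs. The target sample carries information on $qp$, which is then correlated with $b$. Nearby pairs of observations detect this correlation.

We cancel it by adding a second component to $p$. The new component is exposed in the same way, so we add a second component to $b$, and continue. The result is a chain of about $\log n$ components that runs from a very fine component of $p$ to a very fine component of $b$. Pairs of observations detect only its two ends. The links in between require three nearby observations.

**Corollary 2.** *The rate (1) is attainable over $\mathcal P$ if and only if $\gamma\ge\gamma^*$. Some first-order estimator $\hat\psi_{k_1,k_2}$ is minimax rate optimal if and only if the parameters are not critical. In the critical case, $\bar\psi_J$ is minimax rate optimal.*

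For example, take $d=1$ and $\alpha=\beta=1/8$. The minimax risk is $n^{-2/3}$ for $\gamma\ge1/32$, is $n^{-(3+16\gamma)/(5+8\gamma)}$ for $0<\gamma<1/32$, and is $n^{-3/5}/\log n$ for $\gamma=0$.

**Remark 1.** If $\alpha=\beta$ and $\gamma<\gamma^*$, Theorem 3 also holds in the submodel $A=Y$, where $\psi$ is the expected conditional variance. See Appendix D.4.

### 3.4. Comparison with existing results

#### 3.4.1. McGrath and Mukherjee [7] and McClean et al. [6]

These papers prove minimax optimality of double sample split first-order estimators, using wavelets and kernels respectively, when all folds share a known smooth density. Appendix B of [7] allows a common unknown density that is sufficiently smooth. The variance in Theorem 1 has the order found in [7], and its bias upper bound for $\gamma=0$ is the familiar product of biases [6, 8]. The lower bounds in [7] concern particular estimators, whereas Theorem 3 concerns all estimators.

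#### 3.4.2. Minimax theory with an unknown covariate density

Robins et al. [9] attain (1) in a single population under a sufficient smoothness condition on its density. Zeng et al. [14] give lower bounds and higher-order estimators for transported treatment effects; their lower bounds have the classical elbow at average smoothness $d/4$. Aronow and Lopatto [1] and Dobriban et al. [3] study a constant conditional variance under a single rough design. The lower bound in [1] also couples the priors on the density and the regression function so as to match density-weighted moments. These works treat different models. To our knowledge the threshold $\gamma^*$, the minimax rates below it, and the logarithmic gain are new.

#### 3.4.3. Related techniques

Restricting a product of resolutions to control the variance of a third-order statistic goes back to Kerkyacharian and Picard [5] and Robins et al. [9]. Ensemble estimators [13] combine tunings with weights that cancel terms of a bias expansion; our average uses equal weights and needs no such expansion. The comparison of mixtures cube by cube follows [10]. To keep the target density bounded in the critical case, we use the complex Riesz product of Salem and Zygmund [11].

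## 4. Discussion

The freedom to undersmooth either nuisance function depends on regularity of the covariate density in the evaluation fold. Below the threshold $\gamma^*$ that freedom disappears and the estimation problem itself becomes harder. Nevertheless, higher-order corrections and estimation of the target density never improve on the rate of a first-order estimator or an average of such estimators.

Our results assume a known training design, equal sample sizes and known smoothness. Adaptation to $(\alpha,\beta,\gamma)$ and sample sizes of different orders remain open.

## Appendix A. Wavelet bases and Hölder spaces

Fix an integer $\nu>\alpha\vee\gamma$. We use a compactly supported, boundary-corrected orthonormal wavelet basis $\{\Phi_{J_0z},\Psi_{lz}:l\ge J_0\}$ of class $C^\nu$ that reproduces polynomials of degree less than $\nu$. All levels are at least $J_0$. For continuous $f$ and $0<s<\nu$, put
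$$
\|f\|_{(s)}=\max_z|\langle f,\Phi_{J_0z}\rangle|+\sup_{l,z}2^{l(s+d/2)}|\langle f,\Psi_{lz}\rangle| .
$$
The following properties are standard [4, Chapter 4]. For the diagonal lower bound in (P3), see the proof of Lemma 3 in [7].

* **(P1)** $\|f\|_{(s)}\asymp\|f\|_\infty+\sup_j2^{js}\|\Pi_j^\perp f\|_\infty$ and $\|\Pi_jf\|_{C^\nu}\lesssim2^{j(\nu-s)}\|f\|_{(s)}$.
* **(P2)** $\|\Pi_j^\perp f\|_\infty\lesssim\|f\|_\infty\wedge2^{-j\nu}\|f\|_{C^\nu}$.
* **(P3)** Uniformly in $x,y$: $|K_j(x,y)|\lesssim2^{jd}$, $\int|K_j(x,\cdot)|\lesssim1$, and $K_j(x,x)=\int K_j(x,\cdot)^2\asymp2^{jd}$.

**Lemma 1.** *Let $0<s,s'<\nu$. Then*
$$
\|\Pi_j^\perp(uf)\|_\infty\lesssim2^{-js}\|u\|_{(s)}\|f\|_\infty+2^{-js'}\|u\|_\infty\|f\|_{(s')}. \tag{3}
$$
*In particular, $\|uf\|_{(s)}\lesssim\|u\|_{(s)}\|f\|_\infty+\|u\|_\infty\|f\|_{(s)}$. Moreover, for $p\in H(\alpha,M)$, $b\in H(\beta,M)$ and $i\ge j$,*
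$$
\Big|\int f\,\Pi_i^\perp p\,\Pi_j^\perp b\Big|\lesssim2^{-i(\alpha+\beta)}\|f\|_\infty+2^{-i(\alpha+s)-j\beta}\|f\|_{(s)} . \tag{4}
$$
*The same holds with $(p,\alpha)$ and $(b,\beta)$ exchanged.*

*Proof.* Write $uf=(\Pi_j^\perp u)f+(\Pi_ju)(\Pi_j^\perp f)+(\Pi_ju)(\Pi_jf)$. The first two terms are controlled by (P1) and (P2). For the third, combine (P2) and (P1) with
$$
\|f_1f_2\|_{C^\nu}\lesssim\|f_1\|_{C^\nu}\|f_2\|_\infty+\|f_1\|_\infty\|f_2\|_{C^\nu},
$$
which follows from Leibniz's rule and the Landau–Kolmogorov inequality. This proves (3), and (P1) gives the norm bound. The integral in (4) equals $\int\Pi_i^\perp p\cdot\Pi_i^\perp(uf)$ with $u=\Pi_j^\perp b$. Apply (3), using $\|u\|_{(\beta)}\le M$ and $\|u\|_\infty\lesssim2^{-j\beta}$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Proof of the upper bound

For a target observation $(X,A,Y)$, let $U_{ij}=\{A-\hat p_i(X)\}\{Y-\hat b_j(X)\}$. Then
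$$
\mathbb E[U_{ij}\mid\mathcal D_1,\mathcal D_2]=\psi+\int q(\hat p_i-p)(\hat b_j-b). \tag{5}
$$

**Bounding the bias.** The two fits are independent with means $\Pi_ip$ and $\Pi_jb$, so (5) gives (2). For $\gamma=0$, apply (P1). For $\gamma>0$, apply (4) with $f=q$ and $s=\gamma$.

**Bounding the variance.** By (P3), $\mathbb E\hat p_i(x)$ is bounded and
$$
|\mathbb E\hat p_i(x)\hat p_{i'}(x)|\lesssim1+\frac1n\int|K_i(x,\cdot)K_{i'}(x,\cdot)|\lesssim1+\frac{2^{(i\wedge i')d}}n .
$$
The same holds for $\hat b$. Conditioning on $(X,A,Y)$ gives
$$
|\mathbb EU_{ij}U_{i'j'}|\lesssim\Big(1+\frac{2^{(i\wedge i')d}}n\Big)\Big(1+\frac{2^{(j\wedge j')d}}n\Big). \tag{6}
$$

Put $\zeta=\hat p_i-\Pi_ip$ and $\zeta'=\hat b_j-\Pi_jb$. The centered version of (5) is
$$
-\int q\zeta\,\Pi_j^\perp b-\int q\zeta'\,\Pi_i^\perp p+\int q\zeta\zeta' .
$$
For fixed $f$, the integral $\int\hat p_if$ is the sample mean of $A\,\Pi_if(X)$. Hence $\mathbb E(\int\zeta f)^2\le\|f\|_2^2/n$. Also $\mathbb E\|\zeta\|_2^2\lesssim2^{id}/n$, and analogous bounds hold for $\zeta'$. Conditioning on the fit of lower resolution in the last term, we obtain
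$$
\mathrm{Var}\,\mathbb E[U_{ij}\mid\mathcal D_1,\mathcal D_2]\lesssim n^{-1}+2^{(i\wedge j)d}n^{-2}. \tag{7}
$$
The variance of the estimator is at most $n^{-1}\mathbb EU_{j_1j_2}^2$ plus the left side of (7). This proves the bound.

### B.2. Proof of the lower bound

Any functions with $|p|+|b|\le1$ are the regression functions of the law
$$
\mathbb P(A=a,Y=y\mid X=x)=\tfrac14\{1+ap(x)+yb(x)\},\qquad a,y\in\{-1,1\}. \tag{8}
$$

**Bounding the bias.** Let $W_j=2^{-jd/2}\sum_{j\le l<j+l_0}\sum_z\sigma_{lz}\Psi_{lz}$, with independent random signs $\sigma_{lz}$. By (P3), for a large constant $l_0$ and every $x$,
$$
\mathbb EW_j(x)^2=2^{-jd}\{K_{j+l_0}(x,x)-K_j(x,x)\}\ge1 .
$$
For all signs, $\Pi_jW_j=0$, $\|W_j\|_\infty\lesssim1$ and $\|W_j\|_{(s)}\lesssim2^{js}$.

Put $j=j_1\vee j_2$, and let $c>0$ be a small constant. Taking $q=1$, $p=c2^{-j\alpha}W_j$ and $b=c2^{-j\beta}W_j$ in (2) gives the first term of the bound.

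For the second term, let $W'_{j_2}$ use independent signs, and put $W=W_{j_1}W'_{j_2}$. Fix signs for which $\int W^2\ge1$, and write $\bar W=\int W$. Take
$$
p=c2^{-j_1\alpha}W_{j_1},\qquad b=c2^{-j_2\beta}W'_{j_2},\qquad q_\pm=1\pm c2^{-j\gamma}(W-\bar W).
$$
These belong to the model by Lemma 1. Considering separately $|\bar W|\ge1/2$ and $|\bar W|<1/2$, we find
$$
\max_\pm\Big|\int Wq_\pm\Big|=|\bar W|+c2^{-j\gamma}\Big(\int W^2-\bar W^2\Big)\gtrsim2^{-j\gamma}.
$$
By (2), this gives the second term.

**Bounding the variance.** Let $q=1$ and $p=b=0$ in (8). The summands of the estimator are centered, and they are nonnegatively correlated because they are conditionally i.i.d. The variance is therefore at least
$$
\frac1n\int\Big(1+\frac{K_{j_1}(x,x)}n\Big)\Big(1+\frac{K_{j_2}(x,x)}n\Big)dx,
$$
and (P3) completes the proof. ∎

### B.3. Proof of Corollary 1

For $k_1\asymp n^2R_n$ and $k_2\asymp n$, the variance is $O(R_n)$. The squared bias terms are of order $(n^2R_n)^{-2(\alpha+\beta)/d}$ and $(n^2R_n)^{-2(\alpha+\gamma)/d}n^{-2\beta/d}$. Both are at most $R_n$ by its definition.

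Now let $\gamma<\gamma^*$, and put $\bar\alpha=\alpha+\gamma$ and $\kappa=nR_n$. Then $\kappa$ is a positive power of $n$, and
$$
R_n=n^{-2(\bar\alpha+\beta)/d}\kappa^{-2\bar\alpha/d}. \tag{9}
$$
Write $x=k_1/n$, $y=k_2/n$ and $z=(1+x)(1+y)$. By Theorem 1, the maximal risk divided by $R_n$ is at least a constant times $z/\kappa+(\kappa/z)^{2\bar\alpha/d}\rho^{-2/d}$, where
$$
\rho=\frac{x^\alpha y^\beta(x\vee y)^\gamma}{z^{\bar\alpha}}
\le\Big(\frac x{1+x}\Big)^\alpha\Big(\frac y{1+y}\Big)^\beta(1+y)^{-(\alpha-\beta)}(1+x\wedge y)^{-\gamma}.
$$
Each factor on the right is at most one, so the risk is $\gtrsim R_n$. It is $O(R_n)$ only if $z\asymp\kappa$ and every factor is bounded below. These are the stated conditions. Their sufficiency follows by substitution in Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Since $\alpha<d/4$, the ratio $2^{Jd/2}/n$ grows like a positive power of $n$. Hence $L=|\mathcal J|\asymp\log n$.

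**Bounding the bias.** Let $F_j=\Pi_{J-j}^\perp p\,\Pi_j^\perp b$ for $j\in\mathcal J$. By (P1) and Lemma 1,
$$
\|F_j\|_\infty\lesssim2^{-J\alpha},\qquad\|F_j\|_{(\alpha)}\lesssim2^{-j\alpha}.
$$
For $j\le j'$ in $\mathcal J$, apply (4) with $i=J-j$, $s=\alpha$ and $f=F_{j'}$. Since $j+j'\le J$,
$$
\Big|\int F_jF_{j'}\Big|\lesssim2^{-2(J-j)\alpha}\big(2^{-J\alpha}+2^{-(j+j')\alpha}\big)\lesssim2^{-2J\alpha}2^{-(j'-j)\alpha}.
$$
Thus $\|\sum_jF_j\|_2^2\lesssim L2^{-2J\alpha}$. By (2) and the Cauchy–Schwarz inequality, the squared bias is $O(2^{-2J\alpha}/L)$.

**Bounding the variance.** Let $\bar U=L^{-1}\sum_{j\in\mathcal J}U_{J-j,j}$. All resolutions involved are at least $n$, so (6) gives
$$
\frac1n\mathbb E\bar U^2\lesssim\frac1{n^3L^2}\sum_{j,j'\in\mathcal J}2^{(J-|j-j'|)d}\lesssim\frac{2^{Jd}}{n^3L}.
$$
By (7), $\mathrm{Var}\,\mathbb E[\bar U\mid\mathcal D_1,\mathcal D_2]\lesssim2^{Jd/2}/n^2$, which is of smaller order. The risk is therefore $O\{(2^{-2J\alpha}+2^{Jd}n^{-3})/L\}$, as claimed. ∎

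## Appendix D. Proof of Theorem 3

The upper bounds are Corollary 1 and Theorem 2. If $\gamma\ge\gamma^*$, the lower bound follows from (1). Assume from now on that $\gamma<\gamma^*$, and keep the notation $\bar\alpha$ and $\kappa$ of (9). Outside the critical case we then have $\bar\alpha>\beta$.

The construction uses two small constants, first $c_0$ and then $\theta$. Implied constants may depend on $c_0$ once it is fixed, but not on $\theta$. Finally, $n$ is taken large.

### D.1. A chain of scales

Let $\ell=1/\lceil n^{1/d}\rceil$, and let $m$ be an odd integer with $2^{md}\asymp\kappa$. Thus $m\asymp\log n$. Put $\Delta_0=\ell^{\bar\alpha+\beta}2^{-m\bar\alpha}$, so that $\Delta_0^2\asymp R_n$ by (9). Define
$$
(\eta,D,\Delta)=
\begin{cases}
\big(\tfrac12,\ d^{-1}\log_2m,\ \theta\Delta_0/\sqrt m\big)&\text{in the critical case},\\[2pt]
\big(\tfrac{\bar\alpha-\beta}{2(\bar\alpha+\beta)},\ \tfrac m2,\ \theta\Delta_0\big)&\text{otherwise}.
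\end{cases}
$$
It suffices to prove a risk lower bound of order $\Delta^2$.

Consider the path with vertices $0,\dots,m$, in which edge $e\in\{0,\dots,m-1\}$ joins $e$ and $e+1$. Even vertices will index components of $p$, and odd vertices components of $b$. With $\delta_v=\eta(D-|v-m/2|)_+$, define scales and amplitudes by
$$
\begin{aligned}
h_v&=2^{-(m-v)-\delta_v},&\epsilon_v&=c_0(\ell h_v)^\alpha&&(v\text{ even}),\\
h_v&=2^{-v-\delta_v},&\epsilon_v&=c_0(\ell h_v)^\beta&&(v\text{ odd}).
\end{aligned}
$$
Give edge $e$ the weight $\omega_e=\Delta/(\epsilon_e\epsilon_{e+1})$. All cancellations below come from the identity
$$
(-1)^{v-1}\omega_{v-1}\epsilon_{v-1}+(-1)^v\omega_v\epsilon_{v+1}=0,\qquad0<v<m. \tag{10}
$$

Put $h_*=\max_e(h_e\wedge h_{e+1})$ and
$$
V=2^{-md}+\sum_e(h_eh_{e+1})^d+m^2h_*^{2d}.
$$
We need three properties.

* **(S1)** $h_0=h_m=2^{-m}\le h_*\lesssim2^{-m/2}$ and $h_v\le1$. The ratio $h_{v+2}/h_v$ lies in $[2,8]$ for even $v$, and in $[1/8,1/2]$ for odd $v$.
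* **(S2)** $\Delta^2V\lesssim\theta^2/n$.
* **(S3)** $\sum_e\omega_e^2\lesssim\theta^2$. Outside the critical case, $\sum_e\omega_e\{\ell(h_e\wedge h_{e+1})\}^{-\gamma}\lesssim\theta$.

To verify them, write $t_e=|e-m/2|$. Then
$$
h_eh_{e+1}\asymp2^{-m-2\delta_e},\qquad h_e\wedge h_{e+1}\asymp2^{-m/2-t_e-\delta_e},\qquad h_*\lesssim2^{-m/2-\eta D}.
$$
Together with $\eta\le1/2$ and $D\le m/2$, this gives (S1). It also gives $V\lesssim m2^{-md}$ in the critical case and $V\lesssim2^{-md}$ otherwise. Since $\Delta_0^22^{-md}\asymp1/n$, (S2) follows. Next,
$$
\omega_e\{\ell(h_e\wedge h_{e+1})\}^{-\gamma}\lesssim\frac{\Delta}{\Delta_0}\,2^{-(\bar\alpha-\beta)(m/2-t_e)+(\bar\alpha+\beta)\delta_e}.
$$
Outside the critical case, the exponent equals $-(\bar\alpha-\beta)(m/2-t_e)/2$, and (S3) follows by summing geometric series. In the critical case $\omega_e\lesssim\theta m^{-1/2}2^{2\alpha\delta_e}$, so $\sum_e\omega_e^2\lesssim\theta^2(1+m^{2\alpha/d-1})\lesssim\theta^2$.

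### D.2. The priors

Distances are in the maximum norm, and "within $h$" means at distance less than $h$. Choose a smooth $\phi$, compactly supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\phi(x-z)^2=1$. With independent random signs $\lambda_{vz}$, let
$$
\Lambda_v(x)=\sum_{z\in\mathbb Z^d}\lambda_{vz}\,\phi(2x/h_v-z).
$$
These fields are independent and symmetric, with $|\Lambda_v|\le2^{d/2}$ and $\mathbb E\Lambda_v(x)^2=1$. The value $\Lambda_v(x)$ is independent of the restriction of $\Lambda_v$ to the points not within $h_v$ of $x$.

Put $\xi_e=\Lambda_e\Lambda_{e+1}$ and
$$
P=\sum_{v\text{ even}}\epsilon_v\Lambda_v,\qquad B=\sum_{v\text{ odd}}\epsilon_v\Lambda_v .
$$
Then $|P|+|B|\le\bar\epsilon:=2^{d/2}\sum_v\epsilon_v\lesssim n^{-\beta/d}$. Outside the critical case, let $G=\sum_e(-1)^e\omega_e\xi_e$. In the critical case this sum need not be uniformly bounded, and we use instead
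$$
G=\operatorname{Im}\prod_{e\text{ even}}(1+\mathrm i\,\omega_e\xi_e)-\operatorname{Im}\prod_{e\text{ odd}}(1+\mathrm i\,\omega_e\xi_e).
$$
Each product has modulus at most $\exp(4^d\sum_e\omega_e^2/2)$. By (S3), in both cases $|G|\le3$ for small $\theta$. In both cases we also have
$$
G=\sum_E\omega_E\prod_{e\in E}\xi_e,\qquad \omega_{\{e\}}=(-1)^e\omega_e,\qquad|\omega_E|\le\prod_{e\in E}\omega_e, \tag{11}
$$
where $E$ ranges over sets of pairwise vertex-disjoint edges with $|E|$ odd.

Fix a nonzero smooth $w$ with $0\le w\le1/15$, compactly supported in $(0,1)^d$. Partition $[0,1]^d$ into cubes of side $\ell$. On the cube with lower corner $x_0$, set
$$
(p,b,g)(x_0+\ell x)=w(x)\,(P,B,G)(x),
$$
using independent copies of the fields in different cubes. For $\sigma\in\{-1,1\}$, the prior with index $\sigma$ uses the law (8) with regression functions $(\sigma p,b)$, and the target density $q=(1+g)/\int(1+g)$.

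**Membership in the model.** Since $|g|\le1/5$, we have $2/3\le q\le3/2$. The component of $p$ at vertex $v$ has supremum norm $O(\epsilon_v)$ and $C^\nu$ norm $O\{\epsilon_v(\ell h_v)^{-\nu}\}$. By (P2) and (S1),
$$
\|\Pi_j^\perp p\|_\infty\le Cc_0\sum_{v\text{ even}}(\ell h_v)^\alpha\{1\wedge(2^j\ell h_v)^{-\nu}\}\le C'c_02^{-j\alpha},
$$
with $C'$ independent of $c_0$. The same argument applies to $b$. By (P1), we can fix $c_0$ so that $p\in H(\alpha,M/2)$ and $b\in H(\beta,M/2)$. If $\gamma>0$, applying (P1) and (P2) to each summand of $g$ and using (S3) gives $\|g\|_{(\gamma)}\lesssim\theta$. Hence $q-1\in H(\gamma,M)$ for small $\theta$.

**Separation of the functional.** Under (8), $\mathbb E[AY\mid X]=0$. Therefore $\psi=-\sigma Z/\int(1+g)$, where $Z=\int pb(1+g)$. At each point $\mathbb E[PB]=0$, and by (11),
$$
\mathbb E[PBG]=\sum_{e=0}^{m-1}(-1)^e\omega_e\epsilon_e\epsilon_{e+1}=\Delta,
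$$
because $m$ is odd. Thus $\mathbb EZ=\Delta\int w^3$. Independence across cubes gives $\mathrm{Var}(Z)\lesssim1/n=o(\Delta^2)$. Consequently, with prior probability tending to one,
$$
-\sigma\psi\ge\frac\Delta2\int w^3 . \tag{12}
$$

### D.3. Distance between the mixtures

Consider an auxiliary experiment with $6n$ i.i.d. observations $(X,T,A,Y)$, where $X$ is uniform and
$$
\mathbb P(T=\tau,A=a,Y=y\mid X=x)=\tfrac18\{1+\tau g(x)\}\{1+\sigma ap(x)+yb(x)\}
$$
for $\tau,a,y\in\{-1,1\}$. The first $2n$ observations provide $\mathcal D_1$ and $\mathcal D_2$. Since $\mathbb P(T=1)\ge2/5$, the other $4n$ contain at least $n$ with $T=1$, with probability tending to one uniformly. On that event, the first $n$ of these have the law of $\mathcal D_3$. It therefore suffices to compare the mixture laws $Q_+$ and $Q_-$ of the auxiliary experiment.

The assignment of observations to cubes has the same law under both mixtures. Given this assignment, different cubes are independent. After rescaling, $r$ observations in one cube have density
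$$
\mathcal L_\sigma=\mathbb E\prod_{t=1}^r\{1+\tau_t(wG)(x_t)\}\{1+\sigma a_t(wP)(x_t)+y_t(wB)(x_t)\}\ge2^{-r}
$$
with respect to the uniform law on $([0,1]^d\times\{-1,1\}^3)^r$. The expectation is over the fields.

Expanding the product gives $6^r$ terms. Up to factors of modulus at most one, they are the moments
$$
\mu(x_1,\dots,x_r)=\mathbb E\prod_{t\in I_p}P(x_t)\prod_{t\in I_b}B(x_t)\prod_{t\in I_g}G(x_t), \tag{13}
$$
where $I_p,I_b,I_g\subseteq\{1,\dots,r\}$ and $I_p\cap I_b=\emptyset$. Only terms with $|I_p|$ odd depend on $\sigma$. By Lemma 2 below, the squared Hellinger distance within the cube is at most
$$
2^r\|\mathcal L_+-\mathcal L_-\|_2^2\le C^r\theta^2/n .
$$
There are $\ell^{-d}\asymp n$ cubes, and the count $r$ in each is binomial with mean at most $6$. Subadditivity of squared Hellinger distance over products gives
$$
H^2(Q_+,Q_-)\lesssim\theta^2\,\mathbb EC^r\le\theta^2e^{6C}.
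$$

Fix $\theta$ so that the total variation distance is at most $1/4$. Suppose an estimator had maximal risk at most $c\Delta^2$ for a sufficiently small $c>0$. By (12) and Markov's inequality, the sign of $-\hat\psi$ would recover $\sigma$ with error probability at most $1/4$ under each mixture. This would force total variation distance at least $1/2$, a contradiction. ∎

### D.4. Proof of Remark 1

Take $A=Y\in\{-1,1\}$ with conditional mean $\sigma p+b\in H(\alpha,M)$. The likelihood expansion is the one above with $a_t=y_t$, so the Hellinger bound is unchanged. Now
$$
\psi=1-\frac{\int(p^2+b^2)(1+g)+2\sigma Z}{\int(1+g)} .
$$
All three integrals have prior variance $O(1/n)$, and the denominator has mean one. Hence $\psi=\psi_0-2\sigma\Delta\int w^3+O_P(n^{-1/2})$, with $\psi_0$ deterministic and independent of $\sigma$. The same testing argument applies. ∎

## Appendix E. Technical lemma

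**Lemma 2.** *There is a constant $C$ such that the following holds for all small $\theta$, all $n\ge n_0(\theta)$ and all $r\ge1$. Every moment (13) with $|I_p|$ odd satisfies*
$$
\int_{([0,1]^d)^r}\mu^2\le C^r\theta^2/n .
$$

*Proof.* Changing the signs of all even fields maps $(P,B,G)$ to $(-P,B,-G)$. Changing those of all odd fields maps it to $(P,-B,-G)$. Hence $\mu=0$ unless $|I_g|$ and $|I_b|$ are also odd, which we now assume.

Call a vertex *fine* if $h_v\le h_*$, and *coarse* otherwise. Every edge has a fine endpoint, and the vertices $0$ and $m$ are fine. Thus every coarse vertex has two fine neighbors. By (S1), we can fix an integer $j_*\ge2$, independent of $\theta$, with $h_*^{dj_*}\lesssim n^{-2}$.

**Step 1: $\mu=0$ if some $x_t$ with $t\in I_g$ has no other point within $h_*$.**

For fine $v$, the variables $\Lambda_v(x_t)$ are then independent of each other and of all remaining field values in (13). Integrate them out. The factor at $x_t$ is $G$, $GP$ or $GB$.

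Each monomial in (11) contains a fine field to the first power, so $G$ integrates to zero. The product of such a monomial with $\Lambda_u$ survives only if $u$ is its sole fine vertex. In that case $E$ is a single edge joining $u$ to a coarse vertex $v$. The total coefficient of $\Lambda_v(x_t)$ in what remains of $GP$ (for odd $v$) or $GB$ (for even $v$) is the left side of (10). It vanishes.

**Step 2: if $|I_g|\le2j_*$, then**
$$
|\mu|\le Cr^2m\Delta\,\bar\epsilon^{\,|I_p|+|I_b|-2}. \tag{14}
$$

Expand (13) by choosing a vertex $v_t$ for each $t\in I_p\cup I_b$ and an edge set $E_t$ for each $t\in I_g$. The resulting term has modulus at most
$$
\prod_{t\in I_p\cup I_b}2^{d/2}\epsilon_{v_t}\ \prod_{t\in I_g}\prod_{e\in E_t}2^d\omega_e .
$$
It vanishes unless every field occurs an even number of times. This forces $n_e=\#\{t:e\in E_t\}$ to have the parity of $\#\{t:v_t\le e\}$.

Sort the $v_t$, and pair the first with the second, the third with the fourth, and so on. An odd number of them are even, so some pair $u<v$ has $v-u$ odd. For this pair, $n_e$ is odd whenever $u\le e<v$.

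Put $z_e=2j_*2^d\omega_e$, and sum over all $(E_t)$ with the required parities. Edge $e$ contributes at most $\cosh z_e$ if $n_e$ is even, and at most $\sinh z_e\le(z_e\wedge1)\cosh z_e$ if $n_e$ is odd. By (S3), $\prod_e\cosh z_e\lesssim1$. Summing also over the vertices gives
$$
|\mu|\lesssim r^2\bar\epsilon^{\,|I_p|+|I_b|-2}\sum_{u<v,\ v-u\text{ odd}}\epsilon_u\epsilon_v\prod_{e=u}^{v-1}z_e .
$$
By (S1), $\epsilon_u\epsilon_v\omega_u=\Delta\epsilon_v/\epsilon_{u+1}\le\Delta\,8^{\alpha(v-u-1)/2}$. By (S3), each remaining $z_e$ is $O(\theta)$. For small $\theta$, the sum over $v$ is therefore $O(\Delta)$ for each $u$. This proves (14).

**Step 3: the case $|I_g|\ge3$.**

Join two points if they are within $h_*$. By Step 1, wherever $\mu\ne0$ this graph has at least $|I_g|$ nonisolated points. It then contains a forest with at least $|I_g|/2$ edges. The configurations containing a forest with $j$ edges have measure at most $\{r^2(2h_*)^d\}^j$.

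If $|I_g|>2j_*$, take $j=j_*$ and use $|\mu|\le3^r$ to get $\int\mu^2\le C^rn^{-2}$. Otherwise take $j=2$ and use (14) to get $\int\mu^2\le C^r\Delta^2m^2h_*^{2d}\le C^r\Delta^2V$. Both bounds suffice, the second by (S2).

**Step 4: the case $I_g=\{t\}$, $I_p=\{i\}$, $I_b=\{j\}$.**

Let $\Gamma_v(x,y)=\mathbb E\Lambda_v(x)\Lambda_v(y)$. It is bounded by one in modulus, equals one if $x=y$, and vanishes unless $x$ is within $h_v$ of $y$. Write $u(e)$ and $v(e)$ for the even and odd endpoints of $e$. Only single edges in (11) contribute, so
$$
\mu=\Delta\sum_e(-1)^e\,\Gamma_{u(e)}(x_t,x_i)\,\Gamma_{v(e)}(x_t,x_j).
$$
If $t=i$, this telescopes to $\Delta\Gamma_m(x_t,x_j)$. If $t=j$, it telescopes to $\Delta\Gamma_0(x_t,x_i)$. In both cases $\int\mu^2\lesssim\Delta^22^{-md}$. If the three indices are distinct, (S1) gives
$$
\int\mu^2\lesssim\Delta^2\sum_{e\le e'}(h_{u(e)}h_{v(e')})^d\lesssim\Delta^2\sum_e(h_eh_{e+1})^d .
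$$
Again (S2) applies.

**Step 5: the case $I_g=\{t\}$, $|I_p|+|I_b|\ge4$.**

Since $m\bar\epsilon^2\le1$ for large $n$, (14) gives $|\mu|\le Cr^2\Delta$. By (S2), it is enough to show that $\mu$ is supported on a set of measure $O(r^2V)$. Exclude the configurations in which one of the following holds:

(a) another point is within $2^{-m}$ of $x_t$;

(b) two other points are within $h_*$ of $x_t$;

(c) for some $e$, two distinct other points are within $h_e$ and $h_{e+1}$ of $x_t$, respectively.

The excluded set has measure $O(r^2V)$. We show that $\mu=0$ on its complement.

A set $E$ in (11) with $|E|\ge3$ has at least three fine vertices. For a nonzero contribution, each such vertex $v$ must be matched by a factor $\Lambda_v(x_i)$ from $P$ or $B$, with $x_i$ within $h_*$ of $x_t$. Each index $i$ supplies only one factor, so this would imply (b). Hence only single edges contribute, and
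$$
\mu=\sum_e(-1)^e\omega_e\pi_e\pi_{e+1},\qquad
\pi_v=\begin{cases}\mathbb E\big[\Lambda_v(x_t)\prod_{i\in I_p}P(x_i)\big],&v\text{ even},\\[2pt] \mathbb E\big[\Lambda_v(x_t)\prod_{i\in I_b}B(x_i)\big],&v\text{ odd}.\end{cases}
$$

Suppose $t\notin I_b$, and group the edges by their odd endpoint $v$. If $\pi_v\ne0$, some $x_j$ with $j\in I_b$ is within $h_v$ of $x_t$. Since (a) is excluded, $v\ne m$. Since (c) is excluded, for $u=v\pm1$ no $x_i$ with $i\in I_p\setminus\{t\}$ is within $h_u$ of $x_t$. Therefore
$$
\pi_u=\epsilon_u\,\mathbf 1\{t\in I_p\}\ \mathbb E\prod_{i\in I_p\setminus\{t\}}P(x_i),\qquad u=v\pm1,
$$
and the two edges at $v$ cancel by (10). Thus $\mu=0$. If instead $t\in I_b$, then $t\notin I_p$, and the same argument applies with even and odd vertices exchanged. ∎
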